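# A SHORT PROOF OF POSTERIOR NORMALITY FOR GENERALIZED LINEAR MODELS WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

Ghosal (1997) proved that the posterior distribution in a univariate generalized linear model of increasing dimension is asymptotically normal in the $L^1$-distance. His theorem assumes a smooth link, bounded linear predictors, a prior that is regular near the true value, and growth restrictions on the dimension and the design. We give a short, self-contained proof under slightly weaker conditions. Two exponential moment estimates, each made at a single parameter value, replace the uniform expansion of the likelihood and the Ibragimov–Has'minskii tail bounds. The log-likelihood need not be concave.

Key words: Bernstein–von Mises theorem, generalized linear model, increasing dimension, non-canonical link, posterior distribution.

AMS 2020 Subject Classification: Primary 62F15, 62J12.

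## 1. Introduction

In a generalized linear model (GLM), as defined by Nelder and Wedderburn [11], independent real observations $x_1,\dots,x_n$ have densities

$$f(x_i;\theta_i)=\exp[x_i\theta_i-\psi(\theta_i)],\qquad \theta_i=g(z_i^T\beta), \tag{1.1}$$

with respect to a $\sigma$-finite measure $\nu$. The covariates $z_i\in\mathbb R^p$ are fixed, $\beta\in\mathbb R^p$ is unknown and $g$ is the link function. Logistic and Poisson regression use the canonical link $g(t)=t$, whereas probit regression does not.

For fixed $p$, approximate normality of the posterior is the classical Bernstein–von Mises theorem; see Le Cam [9] and van der Vaart [15] (Chapter 10). Ghosal [5] (Theorem 2.1) established it for (1.1) with $p=p_n\to\infty$. His proof uses seven lemmas. The likelihood is expanded uniformly on two nested balls, and the region outside them is treated by adapting the method of Ibragimov and Has'minskii [6]. That method requires Hellinger bounds on the increments of the likelihood and a separate lower bound on the normalizing constant.

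Spokoiny [14] and Panov and Spokoiny [12] later developed a general finite sample theory, based on maximal inequalities for the log-likelihood process. More direct arguments are available when the log-likelihood is concave. Katsevich [8], following an idea of Kasprzak *et al.* [7], uses a logarithmic Sobolev inequality to treat canonical links when $p^2/n\to0$, up to a model-dependent factor. Li and Lu [10] apply her bound to non-canonical links for which concavity still holds. Brunel [3] gives a proof by convex analysis in fixed dimension. Ghosal's conditions do not imply concavity, which can fail for normal observations with a nonlinear $g$.

The purpose of this paper is to prove Ghosal's theorem by elementary means; we do not seek the sharper dependence on $p$ found in [8] and [10]. We bound the *expected* $L^1$-distance, so that Fubini's theorem lets us work at one parameter value at a time. Let $Z_n(u)$ be the likelihood ratio and $\Delta_n$ the score, both in standardized coordinates. As in [5], we divide $Z_n$ by the integral of its Gaussian approximation, which produces a factor $\exp(-\|\Delta_n\|^2/2)$. The main observation is that this factor already controls the whole tail:

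$$E\big[Z_n(u)\exp(-\|\Delta_n\|^2/2)\big]\le\exp(-c\|u\|^2)\qquad\text{for every }u.$$

In the centre, Hölder's inequality removes the dependence of the approximating normal density on the data. No supremum of a random process is estimated, and neither exceptional events nor the maximum likelihood estimate appear.

The ingredients have precedents. The factor $\exp(-\|\Delta_n\|^2/2)$ is a smooth substitute for the tests in the argument of Schwartz [13]; see also [15]. It is effective because the mean function is monotone, a property used in quasi-likelihood theory by Chen *et al.* [4]. Hölder's inequality is used to replace a data-dependent measure by a fixed one in the PAC-Bayesian bounds of Bégin *et al.* [2] and Alquier and Guedj [1].

Section 2 states the theorem and derives it from two lemmas, which are proved in Section 3. Section 4, which is not needed for the proof, discusses the condition on the prior when $p$ grows very slowly.

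## 2. Setup and Main Results

We mostly keep the notation of [5]. The covariates, the true value $\beta_0$ and the prior density $\pi$ may depend on $n$, and $E$ denotes expectation under $\beta_0$. Put $t_i=z_i^T\beta_0$ and $\mu(t)=\psi'(g(t))$, so that $Ex_i=\mu(t_i)$. Define

$$A_n=\sum_{i=1}^n z_iz_i^T,\qquad B_n=\sum_{i=1}^n\psi''(g(t_i))\,g'(t_i)^2z_iz_i^T,\qquad \Delta_n=\sum_{i=1}^n(x_i-\mu(t_i))\,g'(t_i)B_n^{-1/2}z_i,$$

and let $\delta_n=\|A_n^{-1/2}\|$ and $\eta_n=\max_i\|A_n^{-1/2}z_i\|$. Norms are Euclidean for vectors and operator norms for matrices.

The parameter space is $\Theta_n=\{\beta:\max_i|z_i^T\beta|\le K\}$, with $K$ fixed. The local parameter $u=B_n^{1/2}(\beta-\beta_0)$ ranges over $U_n=B_n^{1/2}(\Theta_n-\beta_0)$. Writing $s_i=s_i(u)=z_i^TB_n^{-1/2}u$, set

$$Z_n(u)=\prod_{i=1}^n\frac{f(x_i;g(t_i+s_i))}{f(x_i;g(t_i))}\quad(u\in U_n),\qquad w(u)=\frac{\pi(\beta_0+B_n^{-1/2}u)}{\pi(\beta_0)},$$

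with $Z_n=0$ off $U_n$. The posterior density of $u$ is $\pi_n^*=wZ_n/\int wZ_n$. Let $\phi$ be the standard normal density on $\mathbb R^p$, and let $\phi_n(u)=\phi(u-\Delta_n)$ be the density of $N_p(\Delta_n,I_p)$.

**Theorem 2.1.** *If Conditions* (C0)–(C3) *below hold, then*

$$E\int|\pi_n^*(u)-\phi_n(u)|\,du\to0. \tag{2.1}$$

**(C0)** The measure $\nu$ is not concentrated at one point. The link $g$ maps $\mathbb R$ into the natural parameter space, is twice continuously differentiable, and has nowhere vanishing derivative. The matrix $A_n$ is positive definite.

**(C1)** The point $\beta_0$ lies in $\Theta_n$, and $\pi$ is a probability density vanishing off $\Theta_n$.

**(C2)** There is a constant $\eta_0>0$ with $\pi(\beta_0)>\eta_0^p$. For some sequences $K_n$ and $\rho_n>0$ with $\rho_n^2/(p\log n)\to\infty$,

$$|\log\pi(\beta)-\log\pi(\beta_0)|\le K_n\|\beta-\beta_0\|\qquad\text{whenever }\|\beta-\beta_0\|\le\rho_n\delta_n. \tag{2.2}$$

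**(C3)** $K_n\delta_np^{1/2}\to0$, $\ p^{3/2}\eta_n\to0$ and $\operatorname{tr}A_n=O(np)$.

Corollary 2.1 checks that Ghosal's hypotheses imply these conditions. Below, $c$ and $C$ are positive constants, independent of $n$ and $u$, which may change from line to line. Constants with a subscript are fixed.

By (C0), $\psi$ is smooth on the open interval $g(\mathbb R)$, with $\psi''>0$. The weights in $B_n$ therefore lie between two positive constants, and $cA_n\le B_n\le CA_n$. For $h=B_n^{-1/2}u$ we have $\sum s_i^2=\|A_n^{1/2}h\|^2$, $|s_i|\le\eta_n\|A_n^{1/2}h\|$ and $\|h\|\le\delta_n\|A_n^{1/2}h\|$. Hence

$$c\|u\|^2\le\sum_{i=1}^n s_i^2\le C\|u\|^2,\qquad \max_i|s_i|\le C\eta_n\|u\|,\qquad\|B_n^{-1/2}u\|\le C_0\delta_n\|u\|. \tag{2.3}$$

Also, $\Delta_n$ has mean zero and covariance matrix $I_p$, so Markov's inequality gives

$$E\int_{\|u\|>r}\phi_n(u)\,du\le\frac{p+E\|\Delta_n\|^2}{r^2}=\frac{2p}{r^2}. \tag{2.4}$$

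For $u\in U_n$, let $R_n(u)=\log Z_n(u)-u^T\Delta_n+\|u\|^2/2$. The first lemma handles the tail and the second the centre. Both assume only (C0) and (C1).

**Lemma 2.1.** *There is $c_0>0$ such that, for all $n$ and all $u\in\mathbb R^p$,*

$$E\big[Z_n(u)e^{-\|\Delta_n\|^2/2}\big]\le e^{-c_0\|u\|^2}.$$

**Lemma 2.2.** *There are $c_1,C_1>0$ such that, if $1\le r\le c_1/\eta_n$ and the ball $F=\{\|u\|\le r\}$ lies in $U_n$, then*

$$E\int_Fe^{|R_n(u)|}\phi_n(u)\,du\le\exp(C_1\eta_nr^3).$$

*Proof of Theorem 2.1.* Put $q(u)=w(u)Z_n(u)\phi(\Delta_n)$. Then $\pi_n^*=q/\int q$, and $q=we^{R_n}\phi_n$ on $U_n$. Since

$$\int|\pi_n^*-q|=\Big|1-\int q\Big|\le\int|q-\phi_n|,$$

it is enough to show that $E\int|q-\phi_n|\to0$.

Let $\kappa=C_0K_n\delta_n$ and $\rho=\rho_n/C_0$. By (2.2) and (2.3), $|\log w(u)|\le\kappa\|u\|$ for $\|u\|\le\rho$. By (C2) and (C3), we may choose $r=r_n$ with $r/p^{1/2}\to\infty$ so slowly that $\kappa r\to0$, $\eta_nr^3\to0$ and $r/\rho\to0$. Take $n$ large and let $F=\{\|u\|\le r\}$. As $w>0$ on $F$, (C1) gives $F\subset U_n$.

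On $F$ we have $|q-\phi_n|\le(e^{\kappa r+|R_n|}-1)\phi_n$, and off $F$ we have $|q-\phi_n|\le q+\phi_n$. Thus

$$\int|q-\phi_n|\le e^{\kappa r}\int_Fe^{|R_n|}\phi_n-1+2\int_{F^c}\phi_n+\int_{F^c}q.$$

Taking expectations and using Lemma 2.2, (2.4) and Lemma 2.1, we obtain

$$E\int|q-\phi_n|\le\big(e^{\kappa r+C_1\eta_nr^3}-1\big)+\frac{4p}{r^2}+\int_{F^c}w(u)e^{-c_0\|u\|^2}du. \tag{2.5}$$

The first two terms tend to zero by the choice of $r$. In the third, $\log w(u)\le\kappa\|u\|\le c_0\|u\|^2/2$ for $r<\|u\|\le\rho$. For $\|u\|>\rho$ we use only the total mass of $w$. By the arithmetic–geometric mean inequality, this is

$$\int w=\frac{(\det B_n)^{1/2}}{\pi(\beta_0)}\le\Big(\frac{\operatorname{tr}B_n}{p}\Big)^{p/2}\eta_0^{-p}\le e^{Cp\log n}.$$

The third term in (2.5) is therefore at most

$$e^{-c_0r^2/4}\int e^{-c_0\|u\|^2/4}du+e^{-c_0\rho^2}\int w\ \le\ e^{-c_0r^2/4+Cp}+e^{-c_0\rho^2+Cp\log n},$$

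which tends to zero because $r^2/p\to\infty$ and $\rho^2/(p\log n)\to\infty$. □

We now recover the original statement. Its hypotheses are Conditions (A0)–(A3) of [5], together with the assumption made after them that $\log p$ and $\log n$ have the same order. In [5], a non-vanishing derivative is part of the definition of a link.

**Corollary 2.1** (Ghosal [5], Theorem 2.1). *Assume* (C0) *and* (C1), *with $g$ thrice continuously differentiable, and let $\log n=O(\log p)$. Suppose that $\pi(\beta_0)>\eta_0^p$ and that* (2.2) *holds with $\rho_n=Mp(\log p)^{1/2}$, where $\eta_0,M>0$ are constants. If*

$$K_n\delta_np(\log p)^{1/2}\to0,\qquad p^{3/2}(\log p)^{1/2}\eta_n\to0,\qquad\operatorname{tr}A_n=O(np), \tag{2.6}$$

*then $\int|\pi_n^*-\phi_n|\to0$ in probability.*

*Proof.* Here $\rho_n^2/(p\log n)\ge cp\to\infty$, so (C2) holds, and (2.6) implies (C3). Apply Theorem 2.1 and Markov's inequality. □

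**Remark 2.1.** Theorem 2.1 needs one derivative fewer than [5] and has no logarithm in (C3). For a design with $\eta_n^2=O(p/n)$, $\delta_n^2=O(1/n)$ and $\operatorname{tr}A_n=O(np)$, and a prior with $K_n=O(p^{1/2})$, Condition (C3) holds when $p^4/n\to0$. The corresponding requirement in [5] is $(p^4\log p)/n\to0$.

**Remark 2.2.** The vanishing of $\pi$ off $\Theta_n$ was used only to get $F\subset U_n$. One may instead start from a density on $\mathbb R^p$ and let the convention $Z_n=0$ truncate it. If $\sup_n\max_i|t_i|<K$, the inclusion then follows from (2.3), and the proof is otherwise unchanged.

## 3. Proof of the Lemmas

For $u\in U_n$, let $E_u$ denote expectation under $\beta_0+B_n^{-1/2}u$. Both $t_i$ and $t_i+s_i$ lie in $[-K,K]$. Choose $b_0>0$ so that the closed $b_0$-neighbourhood of $g([-K,K])$ lies in $g(\mathbb R)$. Since $\psi''$ is bounded on this neighbourhood, we have, with $\theta_i=g(t_i+s_i)$,

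$$\log E_u\exp\Big[\sum_{i=1}^n b_i(x_i-E_ux_i)\Big]=\sum_{i=1}^n\big[\psi(\theta_i+b_i)-\psi(\theta_i)-b_i\psi'(\theta_i)\big]\le C\sum_{i=1}^n b_i^2 \tag{3.1}$$

whenever $|b_i|\le b_0$ for all $i$. Both lemmas follow from this inequality.

*Proof of Lemma 2.1.* We may assume $u\in U_n$. We have $u^T\Delta_n=\sum(x_i-\mu(t_i))g'(t_i)s_i$. As $g'$ has constant sign, the continuous function $\mu'(t')g'(t)=\psi''(g(t'))g'(t')g'(t)$ has a positive minimum on $[-K,K]^2$. The mean value theorem and (2.3) give

$$E_u(u^T\Delta_n)=\sum_{i=1}^n[\mu(t_i+s_i)-\mu(t_i)]\,g'(t_i)s_i\ge c\|u\|^2.$$

Because $|s_i|\le2K$, inequality (3.1) applies to $b_i=-\lambda g'(t_i)s_i$ for all $\lambda>0$ below a fixed constant. Moreover, $-\|\Delta_n\|^2/2\le-\lambda u^T\Delta_n+\lambda^2\|u\|^2/2$. Since $Z_n(u)$ is a likelihood ratio,

$$E\big[Z_n(u)e^{-\|\Delta_n\|^2/2}\big]=E_ue^{-\|\Delta_n\|^2/2}\le e^{\lambda^2\|u\|^2/2}E_ue^{-\lambda u^T\Delta_n}\le\exp\big[(C\lambda^2-c\lambda)\|u\|^2\big].$$

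Fix $\lambda$ so small that $C\lambda^2<c\lambda$. □

*Proof of Lemma 2.2.* Fix $u\in F$. From the definitions of $Z_n$ and $B_n$,

$$\log Z_n(u)=\sum_{i=1}^n\int_0^{s_i}[x_i-\mu(t_i+s)]\,g'(t_i+s)\,ds,\qquad\|u\|^2=\sum_{i=1}^n\mu'(t_i)g'(t_i)s_i^2.$$

Hence $R_n(u)=\sum a_i(x_i-\mu(t_i))-\sum m_i$, with the nonrandom quantities

$$a_i=\int_0^{s_i}[g'(t_i+s)-g'(t_i)]\,ds,\qquad m_i=\int_0^{s_i}\big\{[\mu(t_i+s)-\mu(t_i)]\,g'(t_i+s)-\mu'(t_i)g'(t_i)s\big\}\,ds.$$

As $g$ and $\mu$ are twice continuously differentiable on $[-K,K]$, we have $|a_i|\le Cs_i^2$ and $|m_i|\le C|s_i|^3$.

Put $k=1/(\eta_nr)$. By (2.3), $k|s_i|\le C$, and so

$$k|a_i|\le C|s_i|\le C\eta_nr,\qquad\sum_{i=1}^n(ka_i)^2+k\sum_{i=1}^n|m_i|\le C\sum_{i=1}^ns_i^2\le Cr^2.$$

If $c_1$ is small enough, then $k\ge1$ and $k|a_i|\le b_0$. Inequality (3.1) under $\beta_0$, with $b_i=ka_i$ and then with $b_i=-ka_i$, yields

$$Ee^{k|R_n(u)|}\le Ee^{kR_n(u)}+Ee^{-kR_n(u)}\le2e^{Cr^2}.$$

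On $F$ we have the nonrandom bound $\phi_n(u)\le\phi(0)\le e^{r^2/2}\phi(u)$. Apply Hölder's inequality to the measure $E\int_F(\cdot)\,\phi_n\,du$, whose mass is at most one, and then Fubini's theorem:

$$E\int_Fe^{|R_n|}\phi_n\le\Big(E\int_Fe^{k|R_n|}\phi_n\Big)^{1/k}\le\Big(e^{r^2/2}\int_FEe^{k|R_n(u)|}\,\phi(u)\,du\Big)^{1/k}\le e^{C_1r^2/k}.$$

The factor 2 was absorbed using $r\ge1$. Since $r^2/k=\eta_nr^3$, the lemma follows. □

## 4. Slowly Growing Dimension and an Example

Theorem 2.1 puts no lower bound on $p$. Ghosal [5] remarks that the case $\log p=o(\log n)$ can be handled by splitting the integral at $\|u\|=n^{1/4}$. If (2.2) is assumed on the corresponding ball, this is the choice $\rho_n=n^{1/4}$ in (C2), and no separate argument is needed.

Suppose instead that his conditions are kept literally. That is, $p\ge2$ and, for each fixed $M$, (2.2) holds for large $n$ with $\rho_n=Mp(\log p)^{1/2}$ and a constant $K_n=K_n(M)$ satisfying (2.6). If $\log n=O(p\log p)$, we may let $M=M_n\to\infty$ slowly enough to preserve these properties. Then (C2) and (C3) hold, and Theorem 2.1 applies. Otherwise $p\log p=o(\log n)$ along a subsequence, and the following example shows that the literal conditions no longer imply the conclusion. Some further condition on the prior, such as the larger radius in (C2), is thus necessary in this range.

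Let $p\ge2$ and $p\log p=o(\log n)$. Take $x_i\sim N(z_i^T\beta,1)$, $\beta_0=0$ and $K=1$, and let the $z_i$ run cyclically through the standard basis of $\mathbb R^p$. Then $\Theta_n=[-1,1]^p$, and $A_n=B_n$ is diagonal with entries within 1 of $n/p$. Choose $d_n>0$ with $p^2\log p=o(d_n^2)$ and $d_n^2=o(p\log n)$. Let the prior be the equal mixture of the uniform distributions on $\Theta_n$ and on the shell

$$S=\{\beta:d_n\le\|B_n^{1/2}\beta\|\le2d_n\},$$

which lies in $\Theta_n$ for large $n$. For each $M$ and all large $n$, the prior density equals $2^{-p-1}$ on $\|\beta\|\le Mp(\log p)^{1/2}\delta_n$. So the literal conditions hold with $K_n(M)=0$.

Here $Z_n(u)=\exp(u^T\Delta_n-\|u\|^2/2)$ on $U_n$, and $\|\Delta_n\|^2=O_P(p)$. The mean of $Z_n$ under the first component of the prior is at most

$$C^p(\det B_n)^{-1/2}e^{\|\Delta_n\|^2/2}=\exp\big[-(\tfrac12+o_P(1))\,p\log n\big].$$

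Under the second it is at least $\exp(-2d_n\|\Delta_n\|-2d_n^2)=\exp[-o_P(p\log n)]$. The posterior probability of $S$ therefore tends to one in probability, while its mass under the normal approximation tends to zero by (2.4). Hence $\int|\pi_n^*-\phi_n|\to2$ in probability.

## References

[1] P. Alquier and B. Guedj, *Simpler PAC-Bayesian bounds for hostile data*, Machine Learning, 107 (2018), 887–902.

[2] L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy, *PAC-Bayesian bounds based on the Rényi divergence*, Proc. Mach. Learn. Res., 51 (2016), 435–444.

[3] V.-E. Brunel, *Bernstein–von Mises theorem for log-concave posteriors*, arXiv:2602.10256, 2026.

[4] K. Chen, I. Hu, and Z. Ying, *Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs*, Ann. Statist., 27 (1999), 1155–1163.

[5] S. Ghosal, *Normal approximation to the posterior distribution for generalized linear models with many covariates*, Math. Methods Statist., 6 (1997), 332–348.

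[6] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, New York, 1981.

[7] M. J. Kasprzak, R. Giordano, and T. Broderick, *How good is your Gaussian approximation of the posterior? Finite-sample computable error bounds for a variety of useful divergences*, Preprint, 2022.

[8] A. Katsevich, *Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound*, arXiv:2308.06899, 2023.

[9] L. Le Cam, *On some asymptotic properties of maximum likelihood estimates and related Bayes estimates*, Univ. California Publ. Statist., 1 (1953), 277–330.

[10] H. Li and X. Lu, *Bernstein–von Mises theorem for sparse generalized linear models*, arXiv:2605.27137, 2026.

[11] J. A. Nelder and R. W. M. Wedderburn, *Generalized linear models*, J. Roy. Statist. Soc., Ser. A, 135 (1972), 370–384.

[12] M. Panov and V. Spokoiny, *Finite sample Bernstein–von Mises theorem for semiparametric problems*, Bayesian Anal., 10 (2015), 665–710.

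[13] L. Schwartz, *On Bayes procedures*, Z. Wahrsch. Verw. Gebiete, 4 (1965), 10–26.

[14] V. Spokoiny, *Bernstein–von Mises theorem for growing parameter dimension*, arXiv:1302.3430, 2013.

[15] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.
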